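# A Short Proof of the Convergence of Approximate and Regularized Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified policy iteration (MPI) still reaches the optimal value function when it is perturbed by vanishing errors or by a vanishing regularizer. Smirnova and Dohmatob (2019) gave the rates of this convergence, building on an error propagation analysis with three coupled recursions. We give a self-contained proof with one scalar recursion. It rests on a potential that dominates the distance to optimality, is Lipschitz, and shrinks by the discount factor at each exact MPI step. The same potential handles conservative value iteration. The original statements need two corrections, one to the indices of a sum and one to a boundary case. A one-state example shows that both are necessary.

## 1 Introduction

Modified policy iteration [1] alternates a greedy step with $m$ steps of policy evaluation. In reinforcement learning these steps are often inexact [2, 3], or are altered on purpose by a regularizer such as the entropy [4]. One then wants to know how quickly the perturbation must fade for the algorithm to solve the original problem at a given speed.

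Smirnova and Dohmatob [5] answered this question with a dichotomy. A perturbation that decays more slowly than the powers of the discount factor $\gamma$ sets the rate of convergence. One that decays faster leaves the rate $\gamma^N$ intact. This is their main result, stated as Theorem 1 for approximate MPI and as Theorem 2 for regularized MPI.

Most of the work behind it lies in an error propagation bound quoted from Scherrer et al. [3]. The obstacle is that, for $m>1$, the MPI update is in general not a contraction in any norm [2, Proposition 1], and its iterates need not be monotone. The established proof follows three sequences: a Bellman residual, a distance and a shift. It solves the recursion for the first, substitutes the solution into the other two, and recombines the resulting multiple sums.

None of these recursions has to be solved separately. With the right weight on the residual, the dependence on $m$ cancels between the distance and the residual within a single step.

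### 1.1 Summary of main contributions

1. We exhibit a potential that contracts under MPI, for every $m$ and every starting point (Lemma 1). The proof adds two inequalities.
2. We deduce the convergence theorems for approximate and regularized MPI (Theorems 1 and 2). No error propagation result is quoted, and the $m$-dependent factor in the regularized bound of [5] disappears.
3. We apply the same lemma to conservative value iteration (Theorem 3), for which [5] quotes a second error propagation theorem [6].

Two assertions in Theorems 1 and 2 of [5] are false as printed. The sum in the explicit bound is misindexed, and the boundary rate $O(N\gamma^N)$ needs a further hypothesis. We correct the indices, give the necessary and sufficient hypothesis, and prove all other assertions of these two theorems as stated.

**Paper organisation.** Section 2 fixes the setting and Section 3 states the results. Section 4 justifies the two corrections, and Section 5 compares the argument with earlier ones. The proofs are in Appendix A.

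## 2 Preliminaries

### 2.1 Notations and terminology

A Markov decision process (MDP) has a state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$, a bounded reward $R$ and a discount factor $\gamma\in[0,1)$. The state space may be infinite. Functions are bounded and measurable, inequalities between them are pointwise, and $\|\cdot\|$ is the supremum norm. We also use its one-sided version
$$\|f\|_+:=\max\{0,\ \sup\nolimits_s f(s)\}.$$
It is subadditive, and $\|f\|=\max\{\|f\|_+,\|-f\|_+\}$.

For a stochastic policy $\pi$, the Bellman operators are
$$(\mathcal T^\pi V)(s):=\big\langle \pi(\cdot|s),(R+\gamma PV)(s,\cdot)\big\rangle,\qquad \mathcal TV:=\max_\pi\mathcal T^\pi V .$$
Their fixed points are $V^\pi$ and $V^*$. We set $Q^\pi:=R+\gamma PV^\pi$, $Q^*:=R+\gamma PV^*$ and $V_{\max}:=\|R\|/(1-\gamma)$.

An operator $F$ is *of Bellman type* if it preserves order and $F(V+c)=FV+\gamma c$ for every constant $c$. These are Blackwell's conditions [7]. They hold for $\mathcal T$, for $\mathcal T^\pi$, and for $\mathcal T^\pi$ plus a fixed function. Applying $F$ to $U\le V+\|U-V\|_+$ gives
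$$\|FU-FV\|_+\le\gamma\|U-V\|_+ .\tag{1}$$
In particular $F$ is a $\gamma$-contraction. We write $F^\infty V$ for its fixed point $\lim_j F^jV$, and put $\gamma^\infty:=0$ and $0^0:=1$.

### 2.2 Modified policy-iteration schemes

Fix $m\in\{1,2,\dots,\infty\}$ and an arbitrary $V_0$.

**Approximate MPI (AMPI) [2, 3].** With improvement errors $\epsilon'_t$ and evaluation errors $\epsilon_t$, the iterates satisfy
$$\mathcal T^{\pi_{t+1}}V_t\ge\mathcal TV_t-\epsilon'_{t+1},\qquad V_{t+1}=(\mathcal T^{\pi_{t+1}})^mV_t+\epsilon_{t+1}.\tag{2}$$

**Regularized MPI (reg-MPI) [4].** Let $\Omega_t$ be a regularizer on distributions over $\mathcal A$. Write $\Omega_t(\pi)$ for the function $s\mapsto\Omega_t(\pi(\cdot|s))$, and let $\mathcal T^\pi_{\Omega_t}V:=\mathcal T^\pi V-\Omega_t(\pi)$. The scheme is
$$\pi_{t+1}\in\arg\max_\pi\mathcal T^\pi_{\Omega_t}V_t,\qquad V_{t+1}=(\mathcal T^{\pi_{t+1}}_{\Omega_t})^mV_t .\tag{3}$$
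We only need $\pi_{t+1}$ to attain the maximum at every state. Convexity plays no role, and $\Omega_t$ may depend on the state.

**Conservative value iteration (CVI) [6].** Fix $\alpha\in[0,1]$ and $Q_0$. Let
$$v_t(s):=\max_p\{\langle p,Q_t(s,\cdot)\rangle-\Omega_t(p)\},$$
where $p$ ranges over distributions on $\mathcal A$, and let $\pi_{t+1}(\cdot|s)$ attain the maximum. The update is
$$Q_{t+1}=R+\gamma Pv_t+\alpha(Q_t-v_t).\tag{4}$$

## 3 Error analysis and convergence rates

### 3.1 General AMPI algorithms

We measure progress by the potential
$$\boxed{\ \Phi(V):=\|V^*-V\|_+\;+\;\frac{\|V-\mathcal TV\|_+}{1-\gamma}\ }$$
The first term is the amount by which $V$ falls below $V^*$. The second bounds the amount by which it rises above $V^*$.

**Lemma 1 (One-step contraction).**

*(i) For every $V$, we have $\|V-V^*\|\le\Phi(V)$.*

*(ii) $\Phi$ vanishes at $V^*$ and is $\frac2{1-\gamma}$-Lipschitz.*

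*(iii) Let $F$ be of Bellman type and let $\delta,\eta\ge0$. Suppose that $FU\le\mathcal TU+\eta$ for all $U$, and that $FV\ge\mathcal TV-\delta$ for a given $V$. Then, for $1\le m\le\infty$,*
$$\Phi(F^mV)\le\gamma\,\Phi(V)+\frac{\delta+\eta}{1-\gamma}.$$

With this lemma, MPI can be analysed exactly like value iteration, with $\Phi$ in place of the distance to $V^*$.

**Theorem 1 (AMPI convergence).** *For $N\ge1$, the scheme (2) satisfies*
$$\|V_N-V^*\|\le\frac2{1-\gamma}\Big(\sum_{t=1}^N\gamma^{N-t}\big(\|\epsilon_t\|+\tfrac12\|\epsilon'_t\|\big)+\gamma^N\|V_0-V^*\|\Big).\tag{5}$$
*Assume that $\|\epsilon_N\|+\|\epsilon'_N\|\le Cr_N$ for a constant $C>0$. If $r_N\to0$, then $\|V_N-V^*\|\to0$. For positive $r_N$, put $\underline\rho:=\liminf r_N/r_{N-1}$ and $\overline\rho:=\limsup r_N/r_{N-1}$.*

**(A) Slow convergence.** *If $\underline\rho>\gamma$, then $\|V_N-V^*\|=O(r_N)$.*

**(B) (Almost) linear convergence.** *If $\overline\rho<\gamma$, then $\|V_N-V^*\|=O(\gamma^N)$. If $\overline\rho=\gamma$, the error is $O(\theta^N)$ for every $\theta>\gamma$, and it is $O(N\gamma^N)$ provided that*
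$$\gamma>0\quad\text{and}\quad\sum_{t=1}^Nr_t\gamma^{-t}=O(N).\tag{6}$$

*All these conclusions also hold with $V^{\pi_N}$ in place of $V_N$. If $r_N\to0$, then at each state the probability that $\pi_N$ takes a suboptimal action tends to zero.*

Condition (6) holds whenever $r_N=O(\gamma^N)$. In particular it holds if $r_N\le\gamma r_{N-1}$ for all large $N$, which is the property that the proof in [5] uses in the boundary case.

### 3.2 Regularized MPI algorithms

A regularized evaluation operator is itself of Bellman type. Lemma 1 therefore applies to it directly, with no reduction to AMPI.

**Theorem 2 (Reg-MPI convergence).** *Assume that $\sup_\pi\|\Omega_t(\pi)\|\le\lambda_t$ for all $t$. Then the scheme (3) satisfies*
$$\|V_N-V^*\|\le\frac2{1-\gamma}\Big(\sum_{t=0}^{N-1}\gamma^{N-1-t}\lambda_t+\gamma^N\|V_0-V^*\|\Big).\tag{7}$$
*If $\lambda_t\to0$, then $\|V_N-V^*\|\to0$. Statements (A) and (B) of Theorem 1 hold with $\lambda_N$ in place of $r_N$.*

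**Special case: entropy.** The negative entropy at temperature $\tau_t$ satisfies the assumption with $\lambda_t=\tau_t\log|\mathcal A|$. Soft value iteration, soft policy iteration and every scheme in between thus obey the same bound.

### 3.3 Conservative value iteration

After a change of variables, CVI is regularized value iteration with a reward that is rescaled at each step. The potential is also Lipschitz in the reward, so Lemma 1 covers this scheme too. Put
$$A_N:=\sum_{t=0}^N\alpha^t,\qquad\Gamma_N:=\frac1{A_N}\sum_{t=0}^N\gamma^{N-t}\alpha^t,\qquad\sigma:=\max(\alpha,\gamma).$$

**Theorem 3 (CVI convergence).** *Assume that $\sup_\pi\|\Omega_t(\pi)\|\le\lambda_t$ with $\lambda_t>0$, and let $\mu_t:=\lambda_t+\alpha^t\|Q_0\|$. In the scheme (4), the policy computed from $Q_N$ satisfies*
$$\|Q^{\pi_{N+1}}-Q^*\|\le2\gamma V_{\max}\Gamma_N+\frac{2\gamma}{(1-\gamma)A_N}\sum_{t=0}^N\gamma^{N-t}\mu_t .\tag{8}$$
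*Let $D_N:=\|Q^{\pi_N}-Q^*\|$, and define $\underline\rho,\overline\rho$ from the ratios $\lambda_N/\lambda_{N-1}$. If $\lambda_t\to0$, then $D_N\to0$.*

**(A) Slow convergence.** *If $\alpha<1$ and $\underline\rho>\sigma$, then $D_N=O(\lambda_N)$. If $\alpha=1$, then $D_N=O\big(\frac1N(1+\sum_{t\le N}\lambda_t)\big)$, which improves to $O(1/N)$ whenever $(\lambda_t)$ is bounded.*

**(B) (Almost) linear convergence.** *If $\alpha<1$ and $\lambda_N=O(\sigma^N)$, then $D_N=O(N\sigma^N)$. The condition on $\lambda_N$ holds in particular if $\overline\rho<\sigma$.*

**Remark.** This gives the rates of [5, Theorem 3], except that in the boundary case $\overline\rho=\gamma\ge\alpha$ we require $\lambda_N=O(\gamma^N)$. The case of [5] in which $\alpha=1$ and the running averages of $\lambda_t$ decay geometrically is empty, since consecutive averages have ratio at least $(N-1)/N$. Compared with the explicit bound of [5], the sum in (8) includes its two end terms and has no inner sum of powers of $\alpha$.

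## 4 An exactly solvable example

Take one state, two actions, zero reward and $\gamma>0$, so that $V^*=0$. Run (3) with $m=1$, $V_0=0$ and
$$\Omega_t(p)=\frac{\lambda_t}{\log2}\sum_ap(a)\log p(a).$$
Then $V_{t+1}=\gamma V_t+\lambda_t$. This is also a run of (2), with $\epsilon'_N=0$ and $\epsilon_N=r_N:=\lambda_{N-1}$. Hence
$$\|V_N-V^*\|=\gamma^N\sum_{t=1}^Nr_t\gamma^{-t}.\tag{9}$$

**The boundary case.** In [5], the rate $O(N\gamma^N)$ is asserted whenever $\overline\rho=\gamma$. For $r_t=t\gamma^t$ we have $\overline\rho=\gamma$, yet (9) equals $\frac12N(N+1)\gamma^N$. More generally, (9) shows that the rate fails for every sequence that violates (6). Condition (6) therefore cannot be weakened in either Theorem 1 or Theorem 2.

**The indices.** In place of the sum in (7), Theorem 2 of [5] has
$$\kappa_m\sum_{t=1}^{N-1}\gamma^{N-t}\lambda_t,\qquad\kappa_m:=1+\frac{1-\gamma^m}{1-\gamma}\ge2 .$$
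In our example, at $N=1$, this would give $\lambda_0\le0$. Lemma 1 of [5] fails in the same way. Restoring the term $t=0$ would give $\lambda_0\le4\gamma\lambda_0/(1-\gamma)$, which is still false for $\gamma<1/5$.

Once the indices are aligned with (3), the expression becomes $\kappa_m\sum_{t=0}^{N-1}\gamma^{N-1-t}\lambda_t$, and (7) improves it by the factor $\kappa_m$. For $\gamma\ge1/2$ we have $\gamma\kappa_m\ge1$, so (7) also implies the printed bound with only the term $t=0$ restored.

## 5 Related works

The two regimes of convergence, for all three schemes, are due to Smirnova and Dohmatob [5]. The proof closest to ours is the error propagation analysis of Scherrer et al. [2, 3], which follows Thiery and Scherrer [8]. Bertsekas [9, Section 2.5] develops that line of argument for abstract models. Lesner and Scherrer [10] extend it to non-stationary policies, in a chain of five lemmas, and show that its bound is tight. Canbolat and Rothblum [11] independently treated errors in the greedy step; see [2, Remark 3].

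The two inequalities that we add in Appendix A.1 are supremum-norm forms of the distance and residual inequalities of [2, Lemma 1]. Our contribution is to add them before iterating, so that they close on the single function $\Phi$. We are not aware of an earlier use of this potential. It removes the multiple sums and the products of transition kernels. It also replaces several separate computations:

- Evaluation errors and the initial error are both handled by the Lipschitz property.
- The policy loss is the case $m=\infty$ of the lemma, so the shift sequence is not needed.
- Regularization is a choice of $F$, so the expansion of $(\mathcal T^\pi_\Omega)^m$ in [5] is not needed.

The longer pointwise analysis of [2, 3] also yields weighted $L_p$ bounds. Our argument does not give these, and [5] does not use them.

The other ingredients are known. Lemma 1(i) is the classical residual bound, going back to MacQueen [12]. The second term of $\Phi$ is the least nonnegative constant that must be subtracted from $V$ to achieve $V\le\mathcal TV$, the usual condition for monotone convergence of MPI [1]. Liu, Li and Wei [13] apply a shift of this kind to the initial point of policy mirror descent. The change of variables for CVI adapts the unrolling used by Azar et al. [14] and Kozuno et al. [6].

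## 6 Conclusion

An exact MPI step need not reduce the distance to $V^*$, but it multiplies $\Phi$ by at most $\gamma$. Approximation errors, regularization and reward rescaling each add one term to this inequality. The convergence rates of all three schemes then follow from a scalar linear recursion.

## Appendix A: Proofs

### A.1 The potential (Lemma 1)

(i) Since $V^*=\mathcal TV^*$, inequality (1) gives
$$\|V-V^*\|_+\le\|V-\mathcal TV\|_++\gamma\|V-V^*\|_+ .$$
So the second term of $\Phi(V)$ is at least $\|V-V^*\|_+$. The first term is $\|V^*-V\|_+$.

(ii) Both terms vanish at $V^*$. They are Lipschitz with constants $1$ and $\frac{1+\gamma}{1-\gamma}$, whose sum is $\frac2{1-\gamma}$.

(iii) Put $U:=F^mV$ and $c:=(\|V-\mathcal TV\|_++\delta)/(1-\gamma)$. Then $V-FV\le(1-\gamma)c$, so by (1),
$$F^jV-F^{j+1}V\le(\gamma^j-\gamma^{j+1})\,c\qquad(j\ge0).$$
Summing over $1\le j<m$ gives $FV-U\le(\gamma-\gamma^m)c$. Taking $j=m$ gives $U-FU\le(1-\gamma)\gamma^mc$, which also holds for $m=\infty$ because then $U=FU$. Now use $FV\ge\mathcal TV-\delta$ and (1) in the first inequality, and $FU\le\mathcal TU+\eta$ in the second:
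$$\begin{aligned}
\|V^*-U\|_+&\le\gamma\|V^*-V\|_++\delta+(\gamma-\gamma^m)c,\\
\frac{\|U-\mathcal TU\|_+}{1-\gamma}&\le\frac{\eta}{1-\gamma}+\gamma^mc .
\end{aligned}$$
When we add these, the terms $\gamma^mc$ cancel:
$$\Phi(U)\le\gamma\|V^*-V\|_++\gamma c+\delta+\frac\eta{1-\gamma}=\gamma\Phi(V)+\frac{\delta+\eta}{1-\gamma}.\qquad\square$$

### A.2 Convergence rates for AMPI (Theorem 1)

**Error bound.** Apply Lemma 1(iii) at $V_{N-1}$ with $F=\mathcal T^{\pi_N}$, $\delta=\|\epsilon'_N\|$ and $\eta=0$, and account for $\epsilon_N$ by (ii):
$$\Phi(V_N)\le\gamma\Phi(V_{N-1})+\frac{2\|\epsilon_N\|+\|\epsilon'_N\|}{1-\gamma}.$$
The same right-hand side bounds $\Phi(V^{\pi_N})$, because $V^{\pi_N}=F^\infty V_{N-1}$. By (ii), $\Phi(V_0)\le\frac2{1-\gamma}\|V_0-V^*\|$. Iterating and using (i) gives (5) for both $V_N$ and $V^{\pi_N}$.

Let $x_N$ be the right-hand side of (5). With $K:=2C/(1-\gamma)$, it satisfies
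$$0\le x_N\le\gamma x_{N-1}+Kr_N .\tag{10}$$
The next two paragraphs use only (10).

**General convergence.** If $y_N\le qy_{N-1}+k$ for all large $N$, with $0\le q<1$, then summing a geometric series gives $\limsup y_N\le k/(1-q)$. When $r_N\to0$, this applies to $x_N$ with $q=\gamma$ and every $k>0$. Hence $x_N\to0$.

**Explicit rates.** For (A), choose $q$ with $\gamma/\underline\rho<q<1$. Then $y_N:=x_N/r_N$ satisfies $y_N\le qy_{N-1}+K$ for all large $N$, so it is bounded.

For (B), take any positive $\theta\ge\gamma$. Dividing (10) by $\theta^N$ and summing gives
$$x_N\le\theta^N\Big(x_0+K\sum_{t=1}^Nr_t\theta^{-t}\Big).$$
If $\overline\rho<\theta$, the sum is bounded by the ratio test. This gives $O(\gamma^N)$ when $\overline\rho<\gamma$, and $O(\theta^N)$ for every $\theta>\gamma$ when $\overline\rho=\gamma$. Under (6), the choice $\theta=\gamma$ gives $O(N\gamma^N)$.

**Policies.** Since $\mathcal T^{\pi_N}V^*\ge\mathcal T^{\pi_N}V^{\pi_N}=V^{\pi_N}$, we have
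$$\sum_a\pi_N(a|s)\big(V^*(s)-Q^*(s,a)\big)\le V^*(s)-V^{\pi_N}(s)\le x_N .$$
All summands are nonnegative. So $x_N\to0$ forces $\pi_N(a|s)\to0$ whenever $Q^*(s,a)<V^*(s)$. $\square$

### A.3 Convergence rates for reg-MPI (Theorem 2)

Let $F=\mathcal T^{\pi_{t+1}}_{\Omega_t}$. Then $FU\le\mathcal TU+\lambda_t$ for all $U$, and
$$FV_t=\max_\pi\big(\mathcal T^\pi V_t-\Omega_t(\pi)\big)\ge\mathcal TV_t-\lambda_t .$$
Lemma 1(iii) with $\delta=\eta=\lambda_t$ gives
$$\Phi(V_{t+1})\le\gamma\Phi(V_t)+\frac{2\lambda_t}{1-\gamma}.\tag{11}$$
Iterating and using (i) and (ii) proves (7).

Inequality (11) has the form (10) with $r_N=\lambda_{N-1}$, so convergence and the rates follow from A.2. The shift of index affects neither $\underline\rho$, $\overline\rho$ nor (6). In case (A), $\lambda_{N-1}=O(\lambda_N)$ because $\underline\rho>0$. $\square$

### A.4 Convergence rates for CVI (Theorem 3)

**Step 1: change of variables.** Put $A_{-1}:=0$, $W_0:=0$ and $W_{t+1}:=v_t+\alpha W_t$. By (4),
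$$Q_{t+1}+\alpha W_{t+1}=R+\gamma Pv_t+\alpha(Q_t+\alpha W_t).$$
Induction then gives
$$Q_t+\alpha W_t=A_{t-1}R+\gamma PW_t+\alpha^tQ_0 .$$
Adding $\alpha W_t(s)$ to $Q_t(s,\cdot)$ leaves the maximizer $\pi_{t+1}(\cdot|s)$ unchanged and turns the maximum $v_t(s)$ into $W_{t+1}(s)$. Thus $(\pi_{t+1},W_{t+1})$ is obtained from $W_t$ by one step of (3), with $m=1$, in the MDP with reward $A_{t-1}R$. The regularizer of this step is $p\mapsto\Omega_t(p)-\alpha^t\langle p,Q_0(s,\cdot)\rangle$, whose absolute value is at most $\mu_t$.

**Step 2: error bound.** For $b\ge0$, let $\Phi_b$ be the potential of the MDP with reward $bR$, whose optimal value is $bV^*$. Replacing $b$ by $b'$ changes each of its two terms by at most $V_{\max}|b-b'|$. Put
$$y_t:=\Phi_{A_{t-1}}(W_t),\qquad g_t:=2V_{\max}\alpha^t+\frac{2\mu_t}{1-\gamma}.$$
Then $y_0=0$. By (11) and $A_t-A_{t-1}=\alpha^t$, we have $y_{t+1}\le\gamma y_t+g_t$.

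In the MDP with reward $A_{N-1}R$, the policy $\pi_{N+1}$ is greedy for $W_N$ up to an error $2\mu_N$. Apply Lemma 1(iii) to its unregularized operator, with $m=\infty$, $\delta=2\mu_N$ and $\eta=0$, and then use (i):
$$A_{N-1}\|V^{\pi_{N+1}}-V^*\|\le\gamma y_N+\frac{2\mu_N}{1-\gamma}.$$
Adding $\alpha^N\|V^{\pi_{N+1}}-V^*\|\le2V_{\max}\alpha^N$ yields
$$A_N\|V^{\pi_{N+1}}-V^*\|\le\gamma y_N+g_N\le\sum_{t=0}^N\gamma^{N-t}g_t .$$
Since $Q^\pi-Q^*=\gamma P(V^\pi-V^*)$, this proves (8).

**Step 3: rates.** By (8), $D_{N+1}=O(\Gamma_N+L_N/A_N)$, where $L_N:=\sum_{t=0}^N\gamma^{N-t}\lambda_t$ satisfies (10) with $r_N=\lambda_N$.

If $\alpha=1$, then $A_N=N+1$, $\Gamma_N=O(1/N)$ and $L_N\le\sum_{t\le N}\lambda_t$. Moreover $L_N$ is bounded when $(\lambda_t)$ is bounded.

If $\alpha<1$, then $A_N\ge1$ and $\Gamma_N\le(N+1)\sigma^N\to0$. There are three cases to check.

- If $\lambda_N\to0$, then $L_N\to0$ by A.2.
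- If $\underline\rho>\sigma$, then $L_N=O(\lambda_N)$ by A.2, and $(N+1)\sigma^N=O(\lambda_N)$ by the ratio test. Also $\lambda_N=O(\lambda_{N+1})$.
- If $\lambda_N=O(\sigma^N)$, then $\sigma>0$ and each of the $N+1$ terms of $L_N$ is at most a fixed multiple of $\sigma^N$.

These estimates give the stated convergence and rates. $\square$
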